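# Well-conditioning and the linearity of dualities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask for which real-valued couplings between complete metric spaces the growth of a function away from its set of minimizers is equivalent to a conical upper estimate of its conjugate, whenever this set is convex in the sense of the coupling. Suppose that, for the coupling and its transpose, at all base points, singletons are convex and the equivalence holds up to fixed constants. We prove that either both spaces are bi-Lipschitz copies of the real line, or the coupling is a bilinear pairing of Banach spaces, up to bi-Lipschitz changes of variables and terms in one variable. No compactness or smoothness is assumed. In the bilinear case, if one space is separable, one of the Banach spaces is the dual of the other. This last assertion fails without separability.

**Keywords:** conjugacy, coupling, error bound, generalized convexity, norming subspace, well-conditioning.

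## 1. Introduction

A convex function grows fast away from its minimizer exactly when its conjugate is smooth (Asplund, 1968; Asplund, Rockafellar, 1969; Azé, Penot, 1995). When the minimizers form a set $S$, growth is measured by the distance to $S$ and is called well-conditioning. Its dual counterpart is an approximation of the conjugate by the support function of $S$ (Azé, Rahmouni, 1996; Azé, 1999). Rolewicz (1993) carried the first correspondence over to metric spaces. Penot (2003) set it in the symmetric framework of metric couplings, and stated the second correspondence there as well.

The second extension needs more than a metric coupling. In the proof of Proposition 5.2 of Penot (2003), the super-metric inequality is applied at a point of $S$ which depends on the variable of the supremum. The results for a single minimizer are not affected, but Theorem 5.2 of that paper, the characterization of well-conditioning, has counterexamples. One is thus led to ask which dualities do convert well-conditioning into conical approximation and back.

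We study this question when the two spaces are complete and play symmetric roles, testing the equivalence on all functions whose set of minimizers is convex for the coupling. Provided singletons are convex, the property creates a linear structure. Apart from a one-dimensional exception, the spaces are Banach spaces and the coupling is bilinear, after bi-Lipschitz changes of variables and removal of terms in one variable (Theorem 4.1). This holds however large a constant is lost in the equivalence. When no constant is lost, the exception disappears and the changes of variables are isometries. If one of the spaces is separable, the only bilinear pairing left is the Fenchel coupling of a Banach space, reflexive or not, with its dual (Theorem 5.1).

The characterizations of the Fenchel transform by Artstein-Avidan and Milman (2009) and by Iusem, Reem and Svaiter (2015) start from the convex functions on a given linear space. Hitzelberger and Lytchak (2007) recover a convex subset of a normed space from a geodesic space with enough affine functions. Here the spaces are not even assumed to be connected. Our key lemma produces a two-sided form of the maximum principle of Loeper (2009). For smooth costs that principle expresses the Ma-Trudinger-Wang curvature condition (see also Kim, McCann, 2010, and, for synthetic versions, Léger, Todeschi, Vialard, 2024). Nonlinear costs for which this curvature vanishes are studied by Nguyen (2024). None of these results is used below.

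Section 2 reduces the question to a separation inequality and gives examples. Lines are constructed in Section 3 and shown to be straight in Section 4. Bilinear pairings are treated in Section 5.

## 2. Preliminaries and conditioning couplings

Throughout, $X$ and $Y$ are metric spaces with more than one point, $B(x,r)$ is a closed ball and $d_S$ is the distance to a set $S$. A *coupling* is a function $c:X\times Y\to\mathbb R$, and $c^T(y,x):=c(x,y)$. The conjugate of a function $f$ on $X$ is $f^c(y):=\sup_x(c(x,y)-f(x))$, and similarly for functions on $Y$. We set

$$u_{x,x'}:=c(x,\cdot)-c(x',\cdot),\qquad w_{y,y'}:=c(\cdot,y)-c(\cdot,y'),$$

$$[x,x';y,y']:=u_{x,x'}(y)-u_{x,x'}(y')=w_{y,y'}(x)-w_{y,y'}(x').$$

Let $\kappa,\lambda>0$. In the terminology of Penot (2003), $c$ is *$\lambda$-submetric* if

$$|[x,x';y,y']|\le\lambda\,d(x,x')\,d(y,y')\qquad\forall x,x',y,y',$$

and *$\kappa$-super-metric* if

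$$\sup_{y\in B(y_0,r)}[x,x';y,y_0]\ge\kappa r\,d(x,x')\qquad\forall x,x',y_0,\ \forall r>0 .$$

It is a *metric coupling* if both hold with $\kappa=\lambda=1$.

A subset of $X$ is said to be *convex at* $y_0\in Y$ if it is an intersection of sets $\{w_{y,y_0}\le t\}$ with $y\in Y$, $t\in\mathbb R$. If $f=f^{cc}$, the set of minimizers of $f-c(\cdot,y_0)$ is convex at $y_0$. If $c$ is super-metric, singletons are convex at every point.

A *convex gage* is a lower semicontinuous convex function $\gamma:\mathbb R_+\to[0,+\infty]$ which vanishes exactly at $0$. Its conjugate $\gamma^*(s):=\sup_{t\ge0}(st-\gamma(t))$ is nondecreasing, and $\gamma^{**}=\gamma$.

Let $f:X\to\mathbb R\cup\{+\infty\}$ and $y_0\in Y$ be such that $f-c(\cdot,y_0)$ attains a finite minimum. Let $S$ be its set of minimizers and let $\sigma_S(y):=\sup_{a\in S}w_{y,y_0}(a)$. The two properties to be compared are

$$f(x)\ge c(x,y_0)-f^c(y_0)+\gamma(d_S(x))\qquad\forall x\in X,\tag{1}$$

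$$f^c(y)\le f^c(y_0)+\sigma_S(y)+\gamma^*(\mu\,d(y,y_0))\qquad\forall y\in Y.\tag{2}$$

We write $(2)_\mu$ to indicate the constant.

**DEFINITION 2.1.** *The coupling $c$ is a $(\kappa,\lambda)$-conditioning coupling if, for every $y_0\in Y$, singletons are convex at $y_0$ and the implications*

$$(2)_\kappa\ \Longrightarrow\ (1)\ \Longrightarrow\ (2)_\lambda$$

*hold for every convex gage $\gamma$ and every $f$ as above for which $S$ is convex at $y_0$. It is a $(\kappa,\lambda)$-conditioning pairing if both $c$ and $c^T$ have this property.*

For $\kappa=\lambda=1$ this is the equivalence of Penot (2003, Theorem 5.2), with the assumption $f=f^{cc}$ replaced by the convexity of $S$. We omit the constants when their values are irrelevant.

**PROPOSITION 2.1.** *Suppose singletons of $X$ are convex at every point. Then $c$ is a $(\kappa,\lambda)$-conditioning coupling iff it is $\lambda$-submetric and*

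$$\sup_{y\in B(y_0,r)}\ \inf_{a\in S}\,[x,a;y,y_0]\ \ge\ \kappa r\,d_S(x)\tag{3}$$

*for all $x\in X$, $y_0\in Y$, $r>0$ and all nonempty $S$ convex at $y_0$. In that case $c$ is $\kappa$-super-metric, $\kappa\le\lambda$, and convex sets are closed.*

*Proof.* Put $\Delta(x,y):=\inf_{a\in S}[x,a;y,y_0]=w_{y,y_0}(x)-\sigma_S(y)$. If $c$ is $\lambda$-submetric, the functions $w_{y,y_0}$ are Lipschitzian, so convex sets are closed. Moreover

$$\Delta(x,y)\le\lambda\,d_S(x)\,d(y,y_0).\tag{4}$$

Suppose $c$ is $\lambda$-submetric and (3) holds. From (1) and (4) we get

$$c(x,y)-f(x)\le f^c(y_0)+\sigma_S(y)+\lambda\,d(y,y_0)\,d_S(x)-\gamma(d_S(x)),$$

hence $(2)_\lambda$; this is Corollary 4.2 of Penot (2003). From $(2)_\kappa$ we get, for $y\in B(y_0,r)$,

$$f(x)-c(x,y_0)+f^c(y_0)\ge\Delta(x,y)-\gamma^*(\kappa r).$$

Taking the supremum over $y$, using (3), and then taking the supremum over $r\ge0$, we obtain (1).

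Conversely, let $c$ be a $(\kappa,\lambda)$-conditioning coupling. Given $x_0$ and $y\ne y_0$, take $r:=\lambda d(y,y_0)$, $\gamma(t):=rt$ and $f:=c(\cdot,y_0)+r\,d(\cdot,x_0)$. Then (1) holds, and $(2)_\lambda$ at $y$ reads $[x,x_0;y,y_0]\le r\,d(x,x_0)$ for all $x$. Thus $c$ is $\lambda$-submetric.

Now let $S$ be nonempty and convex at $y_0$, and let $\rho(x)$ be the left side of (3). The function $\rho$ is finite, nonnegative and null on $S$. For $\varepsilon>0$ set

$$f:=c(\cdot,y_0)+\rho+\varepsilon d_S .$$

The set of minimizers of $f-c(\cdot,y_0)$ is $S$, and $f^c(y_0)=0$. Since $\rho\ge\Delta(\cdot,y)$ for $y\in B(y_0,r)$, we have $f^c\le\sigma_S$ on this ball. This is $(2)_\kappa$ for $\gamma(t):=\kappa rt$. Hence $\rho+\varepsilon d_S\ge\kappa r d_S$, and (3) follows as $\varepsilon\to0$.

Taking a singleton for $S$ in (3) shows that $c$ is $\kappa$-super-metric, whence $\kappa\le\lambda$. ∎

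**REMARK 2.1.** By this proposition, the conditioning property is unchanged when terms $p(x)+q(y)$ are added to $c$. Bi-Lipschitz changes of variables only alter the constants.

The proof also shows that the same notion is obtained if one requires $f=f^{cc}$ but allows $S$ to be any nonempty convex subset of the set of minimizers, as suggested by Corollary 5.1 of Penot (2003). Indeed, one may then take $\varepsilon=0$, and $c(\cdot,y_0)+\rho$ is a conjugate. The first test function may be replaced by its biconjugate when $c$ is known to be submetric, so this reformulation is meant for submetric couplings.

**EXAMPLE 1** (three points)

Let $Y$ be the Euclidean plane, $X:=\{(-1,0),(1,0),(0,1)\}$, and let $c$ be the scalar product. This is a metric coupling. The function $f(x):=x_2$ satisfies $f=f^{cc}$, and for $y_0=0$ one has $S=\{(\pm1,0)\}$. Its conjugate $\max(|y_1|,y_2-1)$ equals $\sigma_S$ on the unit ball, so $(2)_1$ holds with $\gamma(t)=t$. But $f(0,1)=1<\sqrt2=d_S(0,1)$, contrary to Theorem 5.2 of Penot (2003).

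**EXAMPLE 2** (Lipschitz duality)

Let $X$ be arbitrary. Let $Y:=\mathrm{Lip}_0(X)$ be the space of Lipschitzian functions vanishing at a point $x_*$, normed by the Lipschitz constant, and let $c$ be the evaluation. The choice $y:=y_0+r(d_S-d_S(x_*))$ in (3) shows that $c$ is a $(1,1)$-conditioning coupling. So the property of $c$ alone puts no restriction on $X$.

**EXAMPLE 3** (two cosets)

Let $X\subset\ell_\infty$ be the set of sequences converging to $0$ or to $1$, paired with $Y:=\ell_1$. Both spaces are complete, and $c$ and $c^T$ are metric couplings. Yet $X$ is disconnected. So the case of singletons in (3) does not suffice for Theorem 4.1.

**EXAMPLE 4** (dimension one)

Let $X$ and $Y$ be homeomorphic to $\mathbb R$, let $c$ be $\lambda$-submetric, and let $c$ and $c^T$ be $\kappa$-super-metric. Then $c$ is a $(\kappa,\lambda)$-conditioning pairing.

Indeed, for $y\ne y_0$ the function $w_{y,y_0}$ is continuous and has no local extremum, so it is strictly monotone. A nonempty convex set $S$ is therefore a closed interval. Let $x\notin S$ and let $b$ be the endpoint of $S$ facing $x$. Whenever $[x,b;y,y_0]>0$, the infimum in (3) is attained at $b$. Thus (3) follows from the super-metric inequality. The same argument applies to $c^T$.

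## 3. From conditioning to lines

In this section and the next one, $X$ and $Y$ are complete and $c$ is a $(\kappa,\lambda)$-conditioning pairing. We set $\theta:=\kappa/\lambda\le1$. A function $u_{x,x'}$ with $x\ne x'$ is called a *difference*. Every statement has a counterpart in which $X$ and $Y$ are interchanged.

The first lemma is obtained by the usual iteration from open mapping theorems.

**LEMMA 3.1.** *Let $u=u_{x,x'}$ with $\delta:=d(x,x')>0$. Then $u$ is $\lambda\delta$-Lipschitzian, has no local extremum and maps $Y$ onto $\mathbb R$. Moreover*

$$d(y,u^{-1}(t))\le\frac{|u(y)-t|}{\kappa\delta}\qquad\forall y\in Y,\ t\in\mathbb R .$$

*Proof.* The first two assertions follow from the submetric and super-metric inequalities, since $-u$ is also a difference. For the others we may suppose $t>u(y)$.

Fix $\kappa'\in(0,\kappa)$ and put $y_0:=y$. Given $y_n$ with $e_n:=t-u(y_n)\ge0$, let $r_n:=e_n/(\lambda\delta)$ and choose $y_{n+1}\in B(y_n,r_n)$ such that $u(y_{n+1})-u(y_n)\ge\kappa'\delta r_n$. Then

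$$0\le e_{n+1}\le(1-\kappa'/\lambda)e_n,\qquad \kappa'\delta\sum_n r_n\le e_0 .$$

So $(y_n)$ converges to a point of $u^{-1}(t)$ within distance $e_0/(\kappa'\delta)$ of $y$. It remains to let $\kappa'\to\kappa$. ∎

**LEMMA 3.2.** *Let $u=u_{x,x'}$ and $v=u_{z,z'}$ be differences and let $k:=d(z,z')/d(x,x')$. If $v$ is constant on each level set of $u$, then $v=\varphi\circ u$, where $\varphi$ is a monotone bijection of $\mathbb R$ and*

$$\theta k\,|s-t|\le|\varphi(s)-\varphi(t)|\le\theta^{-1}k\,|s-t|\qquad\forall s,t\in\mathbb R.\tag{5}$$

*Proof.* By Lemma 3.1, $\varphi$ is defined on $\mathbb R$, is onto and satisfies the right inequality. It has no local extremum, since $v$ has none. Hence it is strictly monotone. The left inequality is the right one applied to $u=\varphi^{-1}\circ v$. ∎

In this situation $u$ and $v$ have the same level sets, and we call them *parallel*. This is an equivalence relation. For $x_0\ne x_1$, the *line* through $x_0$ and $x_1$ is

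$$L(x_0,x_1):=\{x\in X:\ [x,x_0;y,y']=0\ \text{ whenever }\ [x_1,x_0;y,y']=0\}.$$

It is closed, and consists of $x_0$ and of the points $x$ for which $u_{x,x_0}$ is parallel to $u_{x_1,x_0}$. If $x,x'$ are distinct points of this line, then $u_{x',x}=u_{x',x_0}-u_{x,x_0}$ is parallel to $u_{x_1,x_0}$. Consequently $L(x,x')=L(x_0,x_1)$.

A priori a line may contain only two points. The next lemma supplies others. Inequality (3) for a half-space of $Y$ produces a point of $X$, and inequality (3) in $X$, with $r\to\infty$, puts that point on the line.

**LEMMA 3.3.** *Let $x_0\ne x_1$, $u:=u_{x_1,x_0}$, $t\in\mathbb R$ and $T:=\{u\le t\}$.*

*(a) For every $r>0$ there exists $x$ such that $\theta r/2\le d(x,x_0)\le r$ and $u_{x,x_0}$ is bounded above on $T$.*

*(b) If $u_{x,x_0}$ is bounded above on $T$ and $d(x,x_0)\le\theta\,d(x_1,x_0)$, then*

$$\min_{i=0,1}w_{y,y'}(x_i)\le w_{y,y'}(x)\le\max_{i=0,1}w_{y,y'}(x_i)\qquad\forall y,y'\in Y.\tag{6}$$

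*In particular $x\in L(x_0,x_1)$.*

*(c) Every $x$ such that $u_{x,x_0}$ is bounded above on $T$ belongs to $L(x_0,x_1)$.*

*Proof.* (a) The set $T$ is nonempty, closed and distinct from $Y$. It is convex at $x_0$ for $c^T$. Pick $y\notin T$. By (3) for $c^T$, there exists $x\in B(x_0,r)$ such that

$$u_{x,x_0}(y)-u_{x,x_0}(b)\ge\tfrac12\kappa r\,d_T(y)\qquad\forall b\in T .$$

Thus $u_{x,x_0}$ is bounded above on $T$. The left side is at most $\lambda d(x,x_0)d(y,b)$. Taking the infimum over $b$ gives $d(x,x_0)\ge\theta r/2$.

(b) Let $v:=u_{x,x_0}$, with $v\le M$ on $T$. By Lemma 3.1 and the bound on $d(x,x_0)$,

$$v(y)\le M+\lambda\,d(x,x_0)\,d_T(y)\le M+(u(y)-t)_+\qquad\forall y\in Y.$$

Hence $\min(u_{x,x_0},u_{x,x_1})=v-u_+$ is bounded above on $Y$.

Fix $y'\in Y$. It follows that $\min_i[x,x_i;y,y']$ is bounded above as a function of $y$. The set

$$S:=\{z\in X:\ w_{y,y'}(z)\le\max_i w_{y,y'}(x_i)\ \ \forall y\in Y\}$$

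is convex at $y'$ and contains $x_0$ and $x_1$. For this set and the base point $y'$, the left side of (3) is therefore bounded above independently of $r$. So $d_S(x)=0$ and $x\in S$.

Since $y'$ is arbitrary, this proves the right inequality of (6). The left one follows by interchanging $y$ and $y'$.

(c) We may suppose $x\ne x_0$. Let $v:=u_{x,x_0}\le M$ on $T$, so that $T\subset T':=\{v\le M\}$. Apply (a) to $x_0$, $x$ and $T'$, with

$$r:=\theta\min(d(x,x_0),d(x_1,x_0)).$$

We get $z\ne x_0$ in $B(x_0,r)$ such that $u_{z,x_0}$ is bounded above on $T'$, hence on $T$. Two applications of (b) show that $u_{z,x_0}$ is parallel to $v$ and to $u$. Thus $v$ is parallel to $u$. ∎

**PROPOSITION 3.1.** *On a line $L$ of $X$, each function $w=w_{y,y'}$ is either constant or a bi-Lipschitz bijection onto $\mathbb R$.*

*Proof.* Suppose $w$ is not constant on $L$. Write $L=L(x_0,x_1)$ with $h:=w(x_1)-w(x_0)>0$, and let $u:=u_{x_1,x_0}$, so that $u(y)-u(y')=h$. For distinct $x,x'\in L$, write $u_{x,x'}=\varphi\circ u$. Then (5) gives

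$$|w(x)-w(x')|=|\varphi(u(y))-\varphi(u(y'))|\ge\frac{\theta h}{d(x_0,x_1)}\,d(x,x').\tag{7}$$

So $w$ is bi-Lipschitz on the complete set $L$, and $w(L)$ is closed.

Given distinct $x,x'\in L$, apply parts (a) and (b) of Lemma 3.3 to this pair, with $r:=\theta d(x,x')/2$. We get $z\in L\setminus\{x,x'\}$ such that $w(z)$ lies between $w(x)$ and $w(x')$, strictly by (7). Hence the closed set $w(L)$ is an interval.

Parts (a) and (c) provide points $x\in L$, arbitrarily far from $x_0$, for which $u_{x,x_0}=\varphi\circ u$ with $\varphi$ bounded above on $(-\infty,0]$. Such a monotone bijection is increasing, so $w(x)>w(x_0)$. By (7), $w(L)$ is unbounded above. The same argument applies to $w_{y',y}=-w$. ∎

## 4. From lines to bilinearity

We now use the lines of $Y$ to show that the functions $\varphi$ attached to a line of $X$ are affine.

**LEMMA 4.1.** *If two differences $u,v$ are not parallel, the map $(u,v):Y\to\mathbb R^2$ is onto.*

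*Proof.* Suppose $v$ takes distinct values at two points of a level set of $u$. By the counterpart of Proposition 3.1, the line through these points lies in that level set and $v$ maps it onto $\mathbb R$. Thus, on each level set of $u$, the function $v$ is constant or onto.

By assumption, $v$ is onto on some level set $u^{-1}(s_0)$. Given $s$, Lemma 3.1 shows that the distance to $u^{-1}(s)$ is bounded on $u^{-1}(s_0)$. As $v$ is Lipschitzian, it is unbounded on $u^{-1}(s)$, hence onto there. ∎

**PROPOSITION 4.1.** *Suppose that $X$ is not a line, or that $\kappa=\lambda$. Then, for $x\in L(x_0,x_1)$, one has $u_{x,x_0}=\varphi\circ u_{x_1,x_0}$ with $\varphi$ affine.*

*Proof.* We may suppose $x\ne x_0$. Let $u:=u_{x_1,x_0}$ and let $\varphi$ be given by Lemma 3.2. If $\kappa=\lambda$, the result follows from (5).

Otherwise pick $x_2\notin L(x_0,x_1)$ and put $v:=u_{x_2,x_0}$. By Lemma 4.1, $(u,v)$ is onto. Choose $y,y'$ such that

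$$(u,v)(y)=(1,\varphi(1)),\qquad (u,v)(y')=(0,\varphi(0)),$$

and let $w:=w_{y,y'}$. Since $w(x_2)-w(x_0)=\varphi(1)-\varphi(0)\ne0$, Proposition 3.1 gives $x_3\in L(x_0,x_2)$ with $w(x_3)=w(x_1)$. As $w(x_1)-w(x_0)=1$, we have $x_3\ne x_0$. So $u_{x_3,x_0}=\psi\circ v$ for a homeomorphism $\psi$ of $\mathbb R$. Consider

$$U:=u_{x_2,x}=v-\varphi\circ u,\qquad V:=u_{x_3,x_1}=\psi\circ v-u .$$

Both are nonconstant because $(u,v)$ is onto, so both are differences.

By construction $U(y)=U(y')=0$ and $V(y)=V(y')=:b$. On the line through $y$ and $y'$ we therefore have $U=0$ and $V=b$, while $u$ takes all real values. Hence

$$\psi(\varphi(s))=s+b\qquad\forall s\in\mathbb R.\tag{8}$$

It follows that $V=b$ at every point of $Y$ where $U=0$. Thus $(U,V)$ is not onto, and Lemma 4.1 gives $V=\chi\circ U$ for some function $\chi$.

Evaluate this identity at a point where $(u,v)=(s,\varphi(s)+t)$. We get $\psi(\varphi(s)+t)-s=\chi(t)$. By (8) and the surjectivity of $\varphi$, this means that

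$$\psi(\xi+t)-\psi(\xi)=\chi(t)-b\qquad\forall \xi,t\in\mathbb R .$$

So the continuous function $\psi-\psi(0)$ is additive. Hence $\psi$ is affine, and by (8) so is $\varphi$. ∎

A *norming pair* consists of two Banach spaces $E,F$ and a bilinear form $\langle\cdot,\cdot\rangle$ on $E\times F$ for which the canonical maps $E\to F^*$ and $F\to E^*$ are isomorphic embeddings. When these maps are isometric, $E$ and $F$ are in *metric duality*, as in Example 1 of Penot (2003).

**THEOREM 4.1.** *Let $c$ be a $(\kappa,\lambda)$-conditioning pairing of complete metric spaces $X$ and $Y$. Then at least one of the following assertions holds.*

*(a) One has $\kappa<\lambda$, and both $X$ and $Y$ are bi-Lipschitz equivalent to $\mathbb R$.*

*(b) There exist a norming pair $(E,F)$, bijections $\Phi:X\to E$, $\Psi:Y\to F$ and real-valued functions $p,q$ such that*

$$c(x,y)=\langle\Phi(x),\Psi(y)\rangle+p(x)+q(y),\tag{9}$$

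$$\kappa\,d(x,x')\le\|\Phi(x)-\Phi(x')\|\le\lambda\,d(x,x'),\qquad \kappa\,d(y,y')\le\|\Psi(y)-\Psi(y')\|\le\lambda\,d(y,y').\tag{10}$$

*If $\kappa=\lambda=1$, then (b) holds with $\Phi,\Psi$ isometries and $E,F$ in metric duality.*

*Proof.* Suppose $X$ is a line. For $y\ne y'$ the function $w_{y,y'}$ is nonconstant, hence a bi-Lipschitz bijection of $X$ onto $\mathbb R$. All these functions have the same level sets, so $Y$ is a line too. The converse holds by symmetry. Thus, unless (a) holds, Proposition 4.1 applies both to $c$ and to $c^T$.

Fix base points $x_*\in X$, $y_*\in Y$ and set

$$\Phi(x):=[x,x_*;\cdot,y_*]\in\mathrm{Lip}_0(Y),\qquad\Psi(y):=[\cdot,x_*;y,y_*]\in\mathrm{Lip}_0(X).$$

The submetric and super-metric inequalities give (10). So $E:=\Phi(X)$ is complete, and it contains $0$.

For $x\in L(x_0,x_1)$, Proposition 4.1 gives a real number $\tau(x)$ such that

$$\Phi(x)-\Phi(x_0)=\tau(x)\,(\Phi(x_1)-\Phi(x_0)).$$

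If $w=w_{y,y'}$ separates $x_0$ from $x_1$, then $\tau(x)=(w(x)-w(x_0))/(w(x_1)-w(x_0))$. By Proposition 3.1, $\tau$ takes all real values. Thus $E$ contains the affine line through any two of its points, and is a closed linear subspace of $\mathrm{Lip}_0(Y)$. Likewise $F:=\Psi(Y)$ is a Banach space.

Define

$$\langle\Phi(x),\Psi(y)\rangle:=[x,x_*;y,y_*]=\Phi(x)(y)=\Psi(y)(x).$$

The last two expressions show that this form is linear in each variable, and (9) holds. Finally, for $e\in E$,

$$\|e\|=\sup_{y\ne y'}\frac{|\langle e,\Psi(y)-\Psi(y')\rangle|}{d(y,y')},$$

so that $\kappa\|e\|_{F^*}\le\|e\|\le\lambda\|e\|_{F^*}$ by (10). The same holds for $F$. ∎

**REMARK 4.1.** On $\mathbb R^n\times\mathbb R^n$ let $c(x,y):=x\cdot y+\varepsilon\sin x_1\sin y_1$, with $0<\varepsilon<1$. This symmetric coupling is $(1+\varepsilon)$-submetric and $(1-\varepsilon)$-super-metric. It has no representation (9)-(10): one would have $\dim E=n$, whereas the functions $[x,0;\cdot,0]$ span a space of dimension $n+1$.

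For $n=1$, Example 4 then shows that alternative (a) cannot be omitted. For $n\ge2$, $c$ is not a conditioning coupling for any constants, however small $\varepsilon$ is.

## 5. From bilinear pairings to the Fenchel duality

For a norming pair $(E,F)$, the subsets of $E$ which are convex at a given point are the $\sigma(E,F)$-closed convex sets. Inequality (3) becomes

$$\sup_{\|y\|\le1}\ \inf_{a\in S}\langle x-a,y\rangle\ge\kappa\,d_S(x).\tag{11}$$

So $F$ must compute distances to all these sets, and not only norms. For related questions on norming subspaces, see Fonf, Lajara, Troyanski and Zanco (2018).

It is classical that (11) holds with $\kappa=1$ for $(E,E^*)$ and for $(E^*,E)$. In the first case one separates $S$ from an open ball, and in the second from a weak\* compact ball. Thus the Fenchel coupling is a $(1,1)$-conditioning pairing. Under a separability assumption there is no other bilinear example.

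**PROPOSITION 5.1.** *Let $(E,F)$ be a norming pair with $F$ separable. Suppose neither of the canonical maps $E\to F^*$, $F\to E^*$ is onto. Then, for every $\kappa>0$, inequality (11) fails for some nonempty bounded $\sigma(E,F)$-closed convex set $S$. Moreover, the implication $(2)_\kappa\Rightarrow(1)$ fails for some function $f=f^{cc}$.*

*Proof.* We regard $F$ as a closed subspace of $E^*$, and $E$ as a closed subspace of $F^*$. Pick $e^*\in E^*\setminus F$ and $z\in F^*\setminus E$, and let $\varepsilon>0$.

By the Hahn-Banach theorem, some element of $E^{**}$ coincides with $\varepsilon z$ on $F$ and takes the value $1$ at $e^*$. By Goldstine's theorem and the separability of $F$, there is a bounded sequence $(x_n)_{n\ge1}$ in $E$ such that

$$e^*(x_n)\ge\tfrac12,\qquad\langle x_n,y\rangle\to\varepsilon z(y)\quad\forall y\in F.$$

The map $(t_n)\mapsto\varepsilon z+\sum_nt_n(x_n-\varepsilon z)$ from $\ell_1=c_0^*$ into $F^*$ is weak\* continuous. The image of $\{t_n\ge0,\ \sum_nt_n\le1\}$ is therefore a weak\* compact convex set, namely

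$$C:=\Big\{t_0\,\varepsilon z+\sum_{n\ge1}t_nx_n:\ t_n\ge0,\ \sum_{n\ge0}t_n=1\Big\}.$$

So $S:=C\cap E$ is bounded, convex and $\sigma(E,F)$-closed. Since $E$ is complete and $z\notin E$, it consists of the points with $t_0=0$. Hence $e^*\ge1/2$ on $S$, and

$$d_S(0)\ge\frac1{2\|e^*\|}.$$

On the other hand, $S$ contains every $x_n$, so the left side of (11) at $x=0$ is at most $\varepsilon\|z\|$. Thus (11) fails for small $\varepsilon$.

For the last assertion take $y_0=0$ and let $f(x)$ be the left side of (11). Then $f$ is a conjugate, so $f=f^{cc}$. It is nonnegative, and by separation and homogeneity it vanishes exactly on $S$. Also $f^c\le\sigma_S$ on the unit ball of $F$. So $(2)_\kappa$ holds for $\gamma(t)=\kappa t$, while (1) fails at $0$. ∎

The proposition applies to the space of convergent sequences paired with $\ell_1$. It also applies to $E=L_2([0,1],\ell_\infty)$ and $F=L_2([0,1],\ell_1)$, a pair of the kind proposed in Example 1 of Penot (2003). There $E\ne F^*$ because $\ell_\infty$ lacks the Radon-Nikodým property (Diestel, Uhl, 1977, Theorem IV.1.1), and $F\ne E^*$ because $F$ is separable and $E$ is not.

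Combining the preceding results, we obtain a characterization of the Fenchel duality.

**THEOREM 5.1.** *Let $c$ be a coupling of complete metric spaces $X$ and $Y$, at least one of which is separable.*

*(a) $c$ is a $(1,1)$-conditioning pairing iff, possibly after interchanging $X$ and $Y$, it has the form (9), where $\Phi$ is an isometry onto a Banach space $E$, $\Psi$ is an isometry onto $E^*$, and $\langle\cdot,\cdot\rangle$ is the Fenchel coupling.*

*(b) Suppose $X$ is not bi-Lipschitz equivalent to $\mathbb R$. Then $c$ is a conditioning pairing for some constants iff the same holds with bi-Lipschitz bijections $\Phi$ and $\Psi$.*

*Proof.* Sufficiency follows from the classical case and the invariance noted in Remark 2.1.

Conversely, in both cases assertion (b) of Theorem 4.1 holds. By the same invariance, the bilinear form on $E\times F$ and its transpose satisfy (11) with some constant. One of the two spaces is separable, so Proposition 5.1 shows that one of the canonical maps is onto. That map is an isomorphism, and it is an isometry when $\kappa=\lambda=1$. It remains to compose $\Phi$ or $\Psi$ with it. ∎

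Separability cannot be dropped. Let $\omega_1$ be the first uncountable ordinal and let $\ell_\infty^c(\omega_1)$ be the space of countably supported elements of $\ell_\infty(\omega_1)$. The next proof uses a closing-off argument familiar from the theory of Valdivia compacta (Kalenda, 2000). It also uses Fodor's lemma: a map $h$ with $h(\alpha)<\alpha$ on a stationary subset of $\omega_1$ is constant on a stationary subset (Jech, 2003, Chapter 8).

**PROPOSITION 5.2.** *The natural coupling of $E:=\ell_1(\omega_1)$ and $F:=\ell_\infty^c(\omega_1)$ is a $(1,1)$-conditioning pairing, although neither canonical map is onto.*

*Proof.* The spaces are in metric duality. The constant function $1$ belongs to $E^*\setminus F$, and the limit along a free ultrafilter on the finite ordinals belongs to $F^*\setminus E$. For $\alpha<\omega_1$, let $P_\alpha$ be the projection onto the coordinates in $[0,\alpha)$. By translation, it suffices to check (11) and its transpose at the origin, with $\kappa=1$.

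*Subsets of $E$.* Let $S$ be nonempty, convex and $\sigma(E,F)$-closed, and let $0<r<d_S(0)$. We claim that, for some $\alpha$, one has $\|P_\alpha a\|\ge r$ for all $a\in S$. Granting this, we separate $P_\alpha S$ from the open ball of radius $r$ in $\ell_1([0,\alpha))$. This gives $y\in F$ with $\|y\|=1$ and $\langle-a,y\rangle\ge r$ on $S$, as required.

If the claim fails, choose $a_\alpha\in S$ with $\|P_\alpha a_\alpha\|<r$ for each $\alpha$. For each nonzero limit ordinal $\alpha$ and each $k\ge1$, choose a vector $q_k(\alpha)$ with rational coordinates and finite support in $[0,\alpha)$ such that

$$\|P_\alpha a_\alpha-q_k(\alpha)\|\le1/k .$$

Its support lies in $[0,\beta)$ for some $\beta<\alpha$, and for a given $\beta$ there are only countably many such vectors. Recall that a countable union of nonstationary sets is nonstationary. By Fodor's lemma, there are therefore stationary sets $W_1\supset W_2\supset\cdots$ such that $q_k(\alpha)$ has a constant value $q_k$ on $W_k$.

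Then $\|q_k-q_l\|\le1/k+1/l$, so $(q_k)$ converges to some $z\in E$, and

$$\|P_\alpha a_\alpha-z\|\le2/k\qquad\forall\alpha\in W_k .$$

In particular $\|z\|\le r$. Given finitely many $y_j\in F$ and $k\ge1$, take $\alpha\in W_k$ beyond their supports. Then $|\langle a_\alpha-z,y_j\rangle|\le2\|y_j\|/k$. Thus $z$ lies in the $\sigma(E,F)$-closure of $S$, which is $S$. This contradicts $r<d_S(0)$.

*Subsets of $F$.* Let $T$ be nonempty, convex and $\sigma(F,E)$-closed. For $z\in E^*=\ell_\infty(\omega_1)$, the set $A(z):=\{\alpha:P_\alpha z\in T\}$ is closed in $\omega_1$, since $\alpha\mapsto P_\alpha z$ is weak\* continuous. Put

$$T':=\{z\in E^*:\ A(z)\text{ is unbounded}\}.$$

Then $T\subset T'$, and $d_{T'}(0)=d_T(0)$ because $\|P_\alpha z\|\le\|z\|$. The set $T'$ is convex, since two closed unbounded subsets of $\omega_1$ have an unbounded intersection. If $T'$ is weak\* closed, the classical inequality for $T'$ gives the required one for $T$.

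By the Krein-Šmulian theorem, it suffices to prove that $z\in T'$ whenever $z$ lies in the weak\* closure of $T'\cap B$, where $B$ is a closed ball centered at $0$. Each element of $T'\cap B$ is a weak\* limit of those of its projections which lie in $T\cap B$. So $z$ lies in the weak\* closure of $T\cap B$.

Starting from any $\alpha_0<\omega_1$, choose inductively countable sets $D_k\subset T\cap B$ and countable ordinals $\alpha_{k+1}>\alpha_k$ such that:

- on each finite subset of $[0,\alpha_k)$, the vector $z$ can be approximated arbitrarily well by members of $D_k$;
- all members of $D_k$ are supported in $[0,\alpha_{k+1})$.

Let $\alpha:=\sup_k\alpha_k$. Then $P_\alpha z\in F$ lies in the pointwise closure of the bounded set $\bigcup_kD_k$, hence in its $\sigma(F,E)$-closure. So $\alpha\in A(z)$. Since $\alpha_0$ is arbitrary, $z\in T'$. ∎

One question is left open. Definition 2.1 tests all functions whose set of minimizers is convex. For bilinear couplings, the functions $f=f^{cc}$ already force (11), as the end of the proof of Proposition 5.1 shows. We do not know whether they suffice for Theorem 4.1 when $S$ is required to be the whole set of minimizers.
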